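# Constrained Minimax Optimization of Search Efforts for a Moving Target: An Algorithm and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dambreville and Le Cadre solved a search game in which the location probabilities of a stationary target lie between given bounds. We impose such bounds at each period on a moving target, with exponential detection and no Markov hypothesis. For n cells and T periods, the value and strategies for both players can be computed to accuracy ε in time min{ε^(−1/2), n^(O(log(T+1)))}, up to a factor polynomial in the data length and in log(1/ε). Under the Strong Exponential Time Hypothesis, the exponent 1/2 cannot be lowered. Under the Exponential Time Hypothesis, the logarithmic exponent of the second bound is necessary in the worst case, so this convex game cannot be solved in time polynomial in the data length and log(1/ε). Both lower bounds hold separately for the value, the searcher's plan and the target's strategy. They already hold on a planar grid, with uniform visibility and only upper bounds on the target's probabilities.

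**Keywords:** search game; moving target; resource allocation; constraints on mixed strategies; computational complexity

## NOTATIONS

$\varphi(t,x)$: Search effort on cell $x$ at period $t$

$\phi_t$: Amount of effort available at period $t$

$\mu$: Probability law of the target's trajectory

$\alpha_\mu(t,x)$: Probability that the target is in $x$ at period $t$

$\omega(t,x)$: Visibility

$\ell$: Bit length of the data

## 1. INTRODUCTION

The search for a stationary target has two classical forms. In the problem of de Guenin [8], the law of the target is known. In the game of Nakai [18], the target chooses it. Dambreville and Le Cadre [7] joined the two by letting the target choose its law between bounds $\alpha_1\le\alpha\le\alpha_2$, and solved the resulting game by nested bisections. They motivated the bounds by the target's capacity to move, and observed that the usual treatment of motion needs a Markov hypothesis for algorithmic reasons.

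This suggests a question. *If their bounds are imposed at every period on a moving target, in place of the Markov hypothesis, can the game still be solved efficiently to high precision?*

The neighboring problems suggest that it can. For a Markovian target, Brown [5] obtains a convex program whose objective is evaluated by a recursion. For an unconstrained target, Hohzaki [14] obtains a linear program. Hohzaki and Joo [15] treat a game with a prescribed initial law. The game considered here is also convex.

Under standard complexity hypotheses, the answer is nevertheless negative. We determine the exact exponent with which the accuracy must enter an algorithm that is polynomial in the data length: it is 1/2. We also show that the high-precision problem has quasi-polynomial complexity. The precise statements are in Section 2.

**Earlier work.** The algorithm combines known tools. Best-response oracles were applied to search games in [13], and to linear programs with prescribed marginals in [3]. Approximation by $O(\varepsilon^{-1/2})$ tangents is classical [20]. Enumeration of a planar projection of the set of paths goes back to Gusfield [12] and was used for nonlinear path objectives in [19].

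The lower bounds are the main contribution. The hardness results of [2] for prescribed marginals, and the tight bound of [1] for bicriteria paths, concern NP-hard problems. The present game is not NP-hard unless NP has quasi-polynomial algorithms, so it needs a different reduction.

We start from the recursion on three copies of a graph, one of them reversed, used by Mulmuley and Shah [17] after Carstensen [6]; see Gajjar and Radhakrishnan [10]. That recursion produces many parametric shortest paths by means of one additive register. We equip it with registers of iterated sums, in the sense of [9], so that it evaluates a convex polynomial of any fixed degree exactly. This is what gives the sharp exponent. Extracting a product as the difference of two register readings is an idea of Ben-Or and Cleve [4]. A second construction then uses the probability bounds to impose prices on the target's trajectory.

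## 2. BOUNDING CONSTRAINTS ON A MOVING TARGET

**Definition.** The search space $E$ has $n\ge2$ cells, and a directed graph on $E$ gives the allowed moves. A *site* is a pair $(t,x)$ with $1\le t\le T$ and $x\in E$. Bounds $0\le\alpha_1\le\alpha_2\le1$ and $0\le\varphi_1\le\varphi_2$ are given on the sites. A site is *closed* if $\alpha_2=0$ there. A *trajectory* $\gamma=(\gamma_1,\dots,\gamma_T)$ follows the allowed moves and avoids the closed sites.

The target chooses a law $\mu$ on trajectories and the searcher chooses a plan $\varphi$, in the sets

$$\mathcal A=\{\mu:\ \alpha_1\le\alpha_\mu\le\alpha_2\},\qquad 
\mathcal R=\Big\{\varphi:\ \varphi_1\le\varphi\le\varphi_2,\ \sum_x\varphi(t,x)=\phi_t\text{ for all }t\Big\}.$$

Both sets are assumed nonempty. With visibilities $\omega>0$, the probability of nondetection is

$$P_{nd}(\mu,\varphi)=\sum_\gamma\mu(\gamma)e^{-y_\varphi(\gamma)},\qquad y_\varphi(\gamma)=\sum_t\omega(t,\gamma_t)\varphi(t,\gamma_t).$$

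It is linear in $\mu$ and convex in $\varphi$, so the game has a value $V$. For $T=1$ this is the game of [7] with exponential detection and total target mass one.

The target may profit from memory. Suppose that at periods 1 and 3 it must be in each of two cells with probability 1/2, and that it crosses a single cell at period 2. Let a plan give nondetection probability 1/2 on the first cell at periods 1 and 3, and 1 elsewhere. A Markovian target survives with probability 9/16. A target that returns to its initial cell survives with probability 5/8.

**Summary of the problem setting.** The data are rational and are listed site by site, so $\ell\ge nT$. The accuracy $\varepsilon<1$ is a power of 1/2. There are three tasks:

- compute $V$ within $\varepsilon$;
- compute an *ε-optimal plan*, that is, $\varphi\in\mathcal R$ with $\max_\mu P_{nd}(\mu,\varphi)\le V+\varepsilon$;
- compute an *ε-optimal law*, that is, $\mu\in\mathcal A$ with $\min_\varphi P_{nd}(\mu,\varphi)\ge V-\varepsilon$, listed by its support.

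A period is *constrained* if $\alpha_1>0$ or $\alpha_2<1$ at one of its sites. Let $\kappa\le T$ be the number of constrained periods.

**THEOREM 1:** A deterministic algorithm performs all three tasks in time

$$\operatorname{poly}(\ell,\log(1/\varepsilon))\cdot\min\big\{\varepsilon^{-1/2},\ n^{O(\log(\kappa+2))}\big\}.$$

We use the two hypotheses of [16], for formulas with $\nu$ variables. The Exponential Time Hypothesis (ETH) says that, for some $c_0>0$, 3-SAT cannot be decided in time $O(2^{c_0\nu})$. Its strong form (SETH) says that for each $\delta>0$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\delta)\nu})$.

**THEOREM 2:** Consider only the games in which $E$ is a rectangular grid, the target stays put or moves to one of its four neighbors, $\omega=1$, $\alpha_1=0$, and the effort bounds are vacuous. For each of the three tasks separately:

(a) Under SETH, no algorithm runs in time $\operatorname{poly}(\ell)\,\varepsilon^{-1/2+\delta}$ with $0<\delta<1/2$.

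(b) Under ETH, there is $c>0$ such that no algorithm runs in time $O\big((\ell+\log(1/\varepsilon))^{c\log\ell}\big)$.

## 3. OPTIMALITY CONDITIONS

### 3.1. Certifying a Saddle Point

The two conditions of [7] extend as follows. Fix $\mu_o\in\mathcal A$ and $\varphi_o\in\mathcal R$. For a function $\pi$ on sites, write $\pi(\gamma)=\sum_t\pi(t,\gamma_t)$.

**de Guenin's condition.** The plan $\varphi_o$ maximizes $\sum W\varphi$ over $\mathcal R$, where the sum is over sites and

$$W(t,x)=\omega(t,x)\sum_{\gamma:\gamma_t=x}\mu_o(\gamma)e^{-y_{\varphi_o}(\gamma)}.$$

**Constancy condition.** There are a number $\lambda$ and *prices* $\pi$ such that $\mu_o$ maximizes $\sum\pi\alpha_\mu$ over $\mathcal A$, and the *slack*

$$\Delta(\gamma)=\lambda+\pi(\gamma)-e^{-y_{\varphi_o}(\gamma)}$$

is nonnegative on all trajectories and zero on the support of $\mu_o$.

**PROPOSITION 1:** If both conditions hold, then $(\mu_o,\varphi_o)$ is a saddle point and $V=\lambda+\sum\pi\alpha_{\mu_o}$. Moreover, every ε-optimal plan $\varphi$ and every ε-optimal law $\mu$ satisfy

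$$\sum W(\varphi_o-\varphi)\le\varepsilon,\qquad\sum_\gamma\mu(\gamma)\Delta(\gamma)\le\varepsilon.\tag{1}$$

**PROOF OF PROPOSITION 1:** The gradient of $P_{nd}(\mu_o,\cdot)$ at $\varphi_o$ is $-W$. By convexity,

$$P_{nd}(\mu_o,\varphi)\ge P_{nd}(\mu_o,\varphi_o)+\sum W(\varphi_o-\varphi).$$

For the target,

$$P_{nd}(\mu,\varphi_o)=\lambda+\sum\pi\alpha_\mu-\sum\mu\Delta\le P_{nd}(\mu_o,\varphi_o)-\sum\mu\Delta,$$

with equality at $\mu_o$. All the assertions follow. □

### 3.2. Linearizing the Detection Law

Put $J=\lceil2\varepsilon^{-1/2}\rceil$ and $s_j=(j/J)^2$ for $0\le j\le J$. Let $c(s)=s(1-\ln s)$, with $c(0)=0$. Let $c_j$ be a rational number in $[c(s_j)-J^{-4}/4,\ c(s_j)]$, computed on demand by a fixed procedure in time polynomial in $\log J$. Define

$$\hat p(y)=\max_j\,(c_j-s_jy).$$

**PROPOSITION 2:** For $y\ge0$, we have $e^{-y}-\varepsilon\le\hat p(y)\le e^{-y}$. For rational $y$, a maximizing index can be found in time polynomial in $\log J$ and the length of $y$.

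**PROOF OF PROPOSITION 2:** Each line $c(s)-sy$ is a tangent to $e^{-y}$ or its asymptote. This gives the upper bound.

Put $u=e^{-y}$, $j=\lfloor J\sqrt u\rfloor$ and $\zeta=\sqrt{s_j/u}\le1$. Since $\ln\zeta\le\zeta-1$,

$$u-c(s_j)+s_jy=u(1-\zeta^2+2\zeta^2\ln\zeta)\le u(1-\zeta)^2(1+2\zeta)\le3/J^2.$$

Adding the rounding error gives at most $\varepsilon$.

Since $c''\le-1$, successive chord slopes of the points $(s_j,c(s_j))$ decrease by at least $J^{-2}$. Rounding changes each slope by at most $J^{-2}/4$. The slopes therefore still decrease, and bisection on $j$ finds the maximum. □

## 4. ALGORITHM

This section proves Theorem 1.

**The linear program.** Introduce $\pi^+,\pi^-\ge0$ on the sites of constrained periods. Put $\pi=\pi^+-\pi^-$ there, and $\pi=0$ elsewhere. Over $\varphi\in\mathcal R$, $\lambda$ and $\pi^\pm$, minimize

$$\lambda+\sum(\alpha_2\pi^+-\alpha_1\pi^-)\quad\text{subject to}\quad\lambda+\pi(\gamma)+s_jy_\varphi(\gamma)\ge c_j\ \text{ for all }\gamma,j.\tag{2}$$

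By linear programming duality at fixed $\varphi$, the optimum is

$$\hat V=\min_\varphi\max_\mu\sum_\gamma\mu(\gamma)\hat p(y_\varphi(\gamma)).$$

Proposition 2 shows that $V-\varepsilon\le\hat V\le V$, and that an optimal $\varphi$ is an ε-optimal plan.

Let $\mu(\gamma,j)$ be optimal multipliers of the inequalities in (2), and put $\mu(\gamma)=\sum_j\mu(\gamma,j)$. The dual constraints for $\lambda$ and $\pi^\pm$ say that $\mu\in\mathcal A$. For every plan $\varphi$,

$$P_{nd}(\mu,\varphi)\ge\sum_{\gamma,j}\mu(\gamma,j)\big(c_j-s_jy_\varphi(\gamma)\big)\ge\hat V.$$

Thus $\mu$ is an ε-optimal law.

We use the following result [11, Theorem 6.4.9 and Lemma 6.5.15]. Suppose a rational linear program with finite optimum has a separation oracle that returns violated rows. Then an optimal solution, and optimal multipliers supported on returned rows, can be found with a number of steps and oracle calls polynomial in the dimension and in the bit lengths of a row and of the objective.

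Here these quantities are polynomial in $\ell$ and $\log J$. The explicit constraints are checked directly. It remains to maximize

$$\hat p(y_\varphi(\gamma))-\pi(\gamma)\tag{3}$$

over trajectories.

**First separation method.** For each $j$, minimize $s_jy_\varphi(\gamma)+\pi(\gamma)$ by dynamic programming. This takes $J+1=O(\varepsilon^{-1/2})$ shortest path computations.

**Second separation method.** Expression (3) is a convex function of the point $(y_\varphi(\gamma),\pi(\gamma))$. It suffices to list the vertices of the convex hull of these points, with a trajectory for each.

Cut the horizon at the constrained periods into at most $\kappa+1$ intervals. On one interval with fixed end cells, the total price is fixed. The hull is then a segment, found by two dynamic programs.

When two intervals are joined, the new hull is the hull of at most $n$ Minkowski sums of polygons, one for each intermediate cell. The largest number of vertices grows by a factor of at most $2n$. Balanced joining therefore gives at most $2(2n)^{\lceil\log_2(\kappa+1)\rceil}$ vertices for each pair of end cells, in time polynomial in this number and in the lengths of the data and the query. Proposition 2 evaluates (3) at each vertex.

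**The whole process.** Solve (2) with the faster separation method. Return $\hat V$, $\varphi$ and $\mu$. □

## 5. LOWER BOUNDS

The proof of Theorem 2 converts a formula into a problem on priced paths, then into a game on routes, and finally into a game on a grid.

### 5.1. Priced Paths

In a graph with layers $H_1,\dots,H_L$, arcs go from each layer to the next. A *full path* meets every layer. Given node weights $a$ and $\pi$, the *score* of a full path $P$ is $e^{-a(P)}-\pi(P)$, where the weights are summed along $P$.

**PROPOSITION 3:** Fix an integer $K\ge3$. Let $F$ be a formula in conjunctive normal form with $\nu$ variables and $M\ge1$ nonempty clauses. Let $b,m_0$ be positive integers with $bm_0\ge\nu$, and put $m=m_0+\lceil\log_3M\rceil$.

In time $2^{O_K(b+m)}$ one can construct a layered graph, rational weights $a\ge0$ and $\pi$, and rationals $\sigma,g>0$ with the following properties.

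(i) $g\le\sigma^2$, $\ \sigma\le1/(128L^2)$, and $\log_2(1/g)\le\big(2+\tfrac4{K-1}\big)bm+O(m^2)$.

(ii) $\sum_i\max_{H_i}a\le\sigma$ and $\sum_i\max_{H_i}|\pi|\le\sigma+\sigma^2$.

(iii) If $F$ is satisfiable, some full path has score at least $1-0.01g$. Otherwise every full path has score at most $1-0.99g$.

The proof occupies Appendices A and B.

### 5.2. Imposing Prices by Probability Bounds

Prices are not among the data of the game. We create them by making the main route displace other target mass.

**The graph.** Add a disjoint *reference path* $o_1,\dots,o_L$ to the layers. Its weights are zero, except that $\pi(o_1)=g/2$. With $\tau=2\sigma\le1/(64L^2)$, both sums in (ii) are now at most $\tau$.

Add start nodes $\mathsf s_0,\dots,\mathsf s_L$, end nodes $\mathsf e_0,\dots,\mathsf e_L$, two decision nodes $\mathsf{yes}$ and $\mathsf{no}$, and a node $\hat v$ for each layer node $v$. Add the arcs

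$$\mathsf s_0\to\mathsf{yes}\to v\ \ (v\in H_1\setminus\{o_1\}),\qquad\mathsf s_0\to\mathsf{no}\to o_1,\qquad v\to\mathsf e_0\ \ (v\in H_L),$$

$$\mathsf s_i\to\hat v\to v\to\mathsf e_i\qquad(v\in H_i,\ 1\le i\le L).$$

Call this acyclic graph $G$. A *route* goes from a start node to an end node. It is *long* if it goes from $\mathsf s_0$ to $\mathsf e_0$. It is *short* if it has the form $\mathsf s_i,\hat v,v,\mathsf e_i$. Every other route is *mixed*: it goes from some $\mathsf s_i$ to some $\mathsf e_j$ with $i\ne j$.

**The bounds.** Put $Q=1+\sum_{i=1}^L(2|H_i|-1)$. The probability of visiting a node is capped at

- $1/Q$ for $\mathsf s_0$ and $\mathsf e_0$;
- $(2|H_i|-1)/Q$ for $\mathsf s_i$ and $\mathsf e_i$, when $i\ge1$;
- $2/Q$ for each layer node.

*Every feasible law attains all these caps.* This is clear for the start and end nodes, since each family of caps sums to one. A route meets $H_i$ exactly when it starts in $\{\mathsf s_0,\dots,\mathsf s_i\}$ and does not end in $\{\mathsf e_1,\dots,\mathsf e_{i-1}\}$. Every route ending in the second set starts in the first. The mass meeting $H_i$ is therefore $1/Q+(2|H_i|-1)/Q$, which is the sum of the caps on $H_i$.

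**The efforts.** Put $\theta_i=1-i/(2L)$ and $a(\mathsf s_i)=a(\mathsf e_i)=-\ln\theta_i$ for $0\le i\le L$. For $v\in H_i$, define $a(\hat v)$ by

$$\theta_i^2\,e^{-a(v)-a(\hat v)}=\theta_i^2-2\tau+\pi(v).\tag{4}$$

The right side lies between $1/8$ and $\theta_i^2-\tau\le\theta_i^2e^{-a(v)}$. Hence $a(\hat v)$ is well defined and nonnegative.

Call $\mathsf{yes}$ the *right* decision node if $F$ is satisfiable, and $\mathsf{no}$ the right one otherwise. Consider the efforts that put $\beta=g/8$ on the right decision node, zero on the wrong one, and $a(v)$ on every other node $v$.

For a long route, take its nondetection probability minus the prices of its layer nodes. Let $D$ be the largest such number.

If $F$ is satisfiable, a route through $\mathsf{yes}$ gives at least $1-0.01g-\beta$, and the reference route gives $1-g/2$. If $F$ is unsatisfiable, routes through $\mathsf{yes}$ give at most $1-0.99g$, and the reference route gives $e^{-\beta}-g/2\ge1-5g/8$. Thus

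$$D\ge1-g/7\ \text{ if }F\text{ is satisfiable},\qquad1-5g/8\le D\le1-g/2\ \text{ otherwise}.\tag{5}$$

In both cases, every long route through the wrong node falls short of $D$ by at least $g/4$.

**The slacks.** Take $\lambda=0$ and extend the prices by

$$\pi(\mathsf s_0)=\pi(\mathsf e_0)=D/2,\qquad\pi(\mathsf s_i)=\pi(\mathsf e_i)=\theta_i^2/2-\tau\quad(i\ge1),$$

with price zero on the uncapped nodes.

Short routes have slack zero by (4). Long routes have nonnegative slack by the definition of $D$. By (5), $D/2\ge\theta_0^2/2-\tau$. So a mixed route from $\mathsf s_i$ to $\mathsf e_j$ has slack at least

$$\frac{\theta_i^2+\theta_j^2}2-3\tau-\theta_i\theta_j\ \ge\ \frac1{8L^2}-3\tau\ \ge\ \frac g4.$$

In particular, *every route through the wrong decision node has slack at least $g/4$.*

Give mass $1/Q$ to a long route attaining $D$. Give the short route through $v$ mass $1/Q$ if $v$ lies on that long route, and mass $2/Q$ otherwise. This law is feasible and uses only routes of slack zero. Each of these routes has nondetection probability at least $1/8$, and each node with positive effort has mass at least $1/Q$.

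### 5.3. Realization on a Grid

We now build a grid game in which the efforts above are the searcher's optimal choice.

**Setting.** Order the nodes of $G$ topologically as $v_1,\dots,v_{|G|}$, beginning with $\mathsf s_0,\mathsf{yes},\mathsf{no}$. Take

$$E=\{1,\dots,2|G|\}\times\{-1,0,\dots,16Q\}.$$

The *column* of $v_j$ is $\{2j\}\times\{1,\dots,16Q\}$, and its *head* is $(2j,1)$.

At period 1, only the heads of the start nodes are open. Afterwards the columns are open and all other cells are closed, except as specified below. An open site has $\alpha_2=1$ and a period has budget zero, unless stated otherwise. For $j=1,2,\dots$, perform the following stages.

1. *Search.* This stage lasts $32Q+1$ periods. In the middle period, the column of $v_j$ is closed except for its head. There $\alpha_2$ equals the cap of $v_j$, if it has one. The budget of this period is $a(v_j)$. The two decision nodes share a single search stage, of budget $\beta$, held before either of their transfers.

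2. *Transfer.* For each arc $v_j\to v_{j'}$ in turn, open the cells
$$(2j,0),\ (2j,-1),\ (2j+1,-1),\ \dots,\ (2j',-1),\ (2j',0)$$
successively, each for one period. Then wait one period. The only change of column that this permits is from $v_j$ to $v_{j'}$.

3. *Closure.* Close the column of $v_j$ permanently, unless $v_j$ is an end node.

A column can be entered only before its search stage and left only after it. At the last period, only the columns of end nodes are open. Every trajectory therefore follows a route of $G$. It occupies the head of $v$ at the search period of $v$ exactly when this route contains $v$. The bounds of the grid game are thus the caps of Section 5.2. The grid and the horizon have size polynomial in $|G|$.

**The saddle point.** Let $\varphi_o$ put the whole budget of each search period on the corresponding head, using the right node at the decision period.

Let $\mu_o$ draw a route from the law of Section 5.2 and follow it, waiting at heads. During a search stage that does not concern its current column, the target walks to a uniformly chosen cell of that column. It is there at the middle period, and then walks back.

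Place the node prices on the corresponding heads at their search periods. All caps are attained, so $\sum\pi\alpha_\mu$ is constant on $\mathcal A$. The constancy condition follows from Section 5.2.

At a period with positive budget, the searched head has $W\ge1/(8Q)$. Every other cell has probability at most $1/(16Q)$, and hence $W\le1/(16Q)$. This gives de Guenin's condition. More precisely, for every plan $\varphi$,

$$\sum W(\varphi_o-\varphi)\ge\frac{\beta-\varphi_{\rm right}}{16Q},\tag{6}$$

where $\varphi_{\rm right}$ is the effort on the right head at the decision period. Proposition 1 now gives

$$V=\frac1Q\Big(D+\sum_{i=1}^L(2|H_i|-1)(\theta_i^2-2\tau)+2\sum_{i=1}^L\sum_{v\in H_i}\pi(v)\Big).\tag{7}$$

Every term except $D$ is an explicitly known rational number.

**Rounding.** Let $\varepsilon$ be the largest power of 1/2 not exceeding $g/(1000Q)$. Replace the irrational budgets by nonnegative rationals, with total error at most $\varepsilon$. The budget $\beta$ is unchanged.

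Adding or removing effort converts a plan of either game into a plan of the other, and changes every payoff by at most $\varepsilon$. The two values therefore differ by at most $\varepsilon$. An ε-optimal strategy of the rounded game yields a $3\varepsilon$-optimal strategy of the exact game, with the same behavior at the decision period.

### 5.4. Proof of Theorem 2

Each of the three tasks, performed on the rounded game, decides $F$.

- An approximate value determines (7) within $2\varepsilon$. By (5), the two cases are separated by more than $g/(3Q)$.
- By (1) and (6), an ε-optimal plan has $\beta-\varphi_{\rm right}\le48Q\varepsilon<\beta/2$. It puts more than half of the decision budget on the right head.
- By (1), an ε-optimal law gives mass at most $12\varepsilon/g<1/(2Q)$ to the wrong decision node. The two decision nodes have total mass $1/Q$, so the right one has more.

The construction takes time $2^{O_K(b+m)}$, which also bounds $\ell$ and $Q$. By Proposition 3,

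$$\log_2(1/\varepsilon)\le\Big(2+\frac4{K-1}\Big)bm+O_K(b+m^2).\tag{8}$$

For fixed $k$, a $k$-SAT formula has $M=\nu^{O(1)}$ distinct clauses, so $m=m_0+O(\log\nu)$.

For (a), choose $K\ge3$ with $2/(K-1)\le\delta$. Take $m_0=\lceil\nu^{1/3}\rceil$ and $b=\lceil\nu/m_0\rceil$. Then $\ell=2^{o(\nu)}$, and (8) gives $\log_2(1/\varepsilon)\le2(1+\delta)\nu+o(\nu)$. The supposed algorithm would decide $k$-SAT, for every $k$, in time

$$2^{(1-2\delta)(1+\delta)\nu+o(\nu)}\le2^{(1-\delta)\nu+o(\nu)}.$$

This contradicts SETH.

For (b), take $K=3$ and $b=m_0=\lceil\sqrt\nu\rceil$. Then $\ell\le2^{O(\sqrt\nu)}$ and $\log(1/\varepsilon)=O(\nu)$. The supposed algorithm would decide 3-SAT in time $2^{O(c\nu)+O(\sqrt\nu)}$, with absolute implied constants. This contradicts ETH when $c$ is small enough. □

## 6. CONCLUSION

Bounds on the target's location can replace the Markov hypothesis in the search for a moving target with exponential detection. The resulting game has a fully polynomial approximation scheme. It is solvable to high precision in polynomial time when only a fixed number of periods carry bounds.

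When every period may carry bounds, the exponent 1/2 in the accuracy is optimal under SETH, and quasi-polynomial time is necessary for high precision under ETH. The hard instances require an accuracy that is superpolynomially small in their size. We have not tried to optimize the polynomial factor in Theorem 1, which is what matters at moderate accuracy.

## APPENDIX A: CONSTRUCTION OF THE PRICED PATHS

A path will read the same digits many times, without storing them. Its price will reproduce a convex polynomial exactly when the repetitions agree. Convexity will penalize every disagreement.

**Parameters.** Put

$$d=2^b,\qquad B=3^md,\qquad N=1000B,\qquad h_k=N^{-k},\qquad L=(3^m-1)/2.$$

Let $\sigma=2^{-s}$, where

$$s=\Big\lceil\frac{2m(b+2m+10)}{K-1}\Big\rceil+4m+7,$$

and let $g=\sigma^2N^{-2m}$. Since $N\le2^{b+2m+10}$, property (i) holds, and $\sigma^{K+1}\le g/100$. Define

$$f(z)=\sum_{j=2}^K\frac{(-\sigma)^{j-2}z^j}{j!}.$$

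The usual bounds for alternating sums give, on $[0,1]$,

$$f(0)=0,\qquad f''\ge\tfrac12,\qquad|f^{(j)}|\le1\quad(j\ge0),$$

$$|e^{-\sigma z}-1+\sigma z-\sigma^2f(z)|\le g/100.\tag{9}$$

**Registers.** A *word* $w$ is a possibly empty sequence of positive integers whose sum $|w|$ is at most $K$. There are $2^K$ words. Write $wj$ for $w$ followed by $j$. A *state* is an integer vector $S=(S_w)$ with $S_\emptyset=1$.

For a digit $r\in\{0,\dots,d-1\}$, define

$$(X_rS)_\emptyset=1,\qquad(X_rS)_{wj}=S_{wj}+r^jS_w.$$

This triangular map is a bijection of the states. Its inverse $S'=X_r^{-1}S$ satisfies $S'_{wj}=S_{wj}-r^jS'_w$.

The initial state $S^{(0)}$ is zero on all nonempty words. After $i\ge1$ operations $X_r^{\pm1}$, we have $|S_w|\le(id)^{|w|}$. This follows by induction on $i$ and on the length of $w$, using

$$(i-1)^{|w|+j}+i^{|w|}\le i^{|w|+j}.$$

Every state reached in at most $L$ operations is therefore *bounded*, meaning that $|S_w|\le B^{|w|}$ for all $w$.

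**Readings.** The reading of order 0 is empty, and has number $z=0$. A reading of order $k\ge1$ is a tuple $\rho=(\rho_1,\rho_2,r,\rho_3)$, where the $\rho_i$ have order $k-1$ and $r$ is a digit, said to have *level* $k$. Its number is

$$z(\rho)=\tfrac13\big(z(\rho_1)+z(\rho_2)+z(\rho_3)\big)+rh_k.$$

All these numbers lie in $[0,1]$.

The empty reading is *consistent*. A reading of order $k\ge1$ is consistent if $\rho_1=\rho_2=\rho_3$ and this common reading is consistent. Consistent readings of order $k$ correspond to digit sequences $(r_1,\dots,r_k)$, with $z=\sum_jr_jh_j$. Two distinct ones have numbers differing by at least $h_k$.

The *walk* of the empty reading from a state $S$ consists of $S$ alone. The walk of $\rho=(\rho_1,\rho_2,r,\rho_3)$ from $S$ has four parts:

1. the walk of $\rho_1$ from $S$;
2. the reverse of the walk of $\rho_2$ from $S'$, where $S'$ is the unique state for which this walk ends where part 1 ends;
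3. the step from $S'$ to $X_rS'$;
4. the walk of $\rho_3$ from $X_rS'$.

If $\rho_1=\rho_2$, then $S'=S$.

Listing the digits in the order of the walk identifies the readings of order $m$ with all digit sequences of length $L$. Position $i$ has a fixed level $k(i)$ and a fixed sign, and applies $X_r^{\pm1}$ with that sign. Its digit $r$ contributes $3^{k(i)-m}h_{k(i)}r$ to $z(\rho)$.

**Polynomial arrays.** An *array* is a family $u=(u_w)$ of polynomials with $\deg u_w\le K-|w|$. Put

$$\langle S,u\rangle=\sum_wS_wu_w,\qquad\|u\|=\sum_wB^{|w|}\max_{j\ge0}\max_{[0,1]}|u_w^{(j)}|.$$

For bounded $S$, the polynomial $\langle S,u\rangle$ and its derivative are at most $\|u\|$ in absolute value on $[0,1]$. An array is *reduced* if $u_\emptyset=0$. We regard $f$ as an array supported on the empty word.

For a reduced array $p$ and a level $k\ge1$, define the reduced array $q$ by

$$q_{wj}=\frac{h_k^j}{j!}\,(f+p)_w^{(j)}.$$

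Taylor's formula gives the exact identity

$$\langle X_rS-S,q\rangle(z)=\langle S,f+p\rangle(z+rh_k)-\langle S,f+p\rangle(z).\tag{10}$$

If $\|p\|\le1$, then

$$\|q\|\le\|f+p\|\,(e^{Bh_k}-1)\le4Bh_k.\tag{11}$$

**Costs.** Define $C_0[p](S)=\langle S,p\rangle(0)$ and, with $q$ and $S'$ as above,

$$C_k[p](S,\rho)=\tfrac13\Big(C_{k-1}[3p](S,\rho_1)+C_{k-1}[-3q](S',\rho_2)+C_{k-1}[3q](X_rS',\rho_3)\Big).\tag{12}$$

The condition $\|p\|\le12Bh_{k+1}$ implies $\|p\|\le1$. By (11), it passes to the three arrays at order $k-1$, each of which has norm at most $12Bh_k$.

Put $C(\rho)=C_m[0](S^{(0)},\rho)$. Expanding (12) expresses $C(\rho)$ as the average of $3^m$ terms $\langle S,p\rangle(0)$. In each term, $p$ is a fixed reduced array of norm at most one, and $S$ is the state at a fixed position of the walk. The terms at the initial state vanish. Hence

$$C(\rho)=\sum_{i=1}^L\Lambda_i(S^{(i)}),\qquad\sum_{i=1}^L\max_{S\text{ bounded}}|\Lambda_i(S)|\le1,\tag{13}$$

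where $S^{(i)}$ is the state after $i$ steps and the $\Lambda_i$ are rational linear forms independent of $\rho$.

**PROPOSITION 4:** If a reading $\rho$ of order $m$ is consistent, then $C(\rho)=f(z(\rho))$. Otherwise $C(\rho)\ge f(z(\rho))+N^{-2m}$.

This is proved in Appendix B.

**PROOF OF PROPOSITION 3:** Divide the variables of $F$ into $m_0$ groups of at most $b$ variables. Interpret a digit of level $k\le m_0$ as an assignment of group $k$.

A reading of order $m$ contains $3^{m-m_0}\ge M$ subreadings of order $m_0$, which occupy disjoint intervals of positions. Assign a different interval to each clause. *Accept* the reading if, for every clause, some digit in its interval makes one of its literals true. This can be checked along the walk with one bit of memory. A consistent reading is accepted exactly when its first $m_0$ digits $(r_1,\dots,r_{m_0})$ satisfy $F$.

A node of $H_i$ records the digit at position $i$, the state $S^{(i)}$ and the checking bit. Arcs follow the updates of the state and the bit. Keep only reachable nodes, and delete those at which a clause interval ends in failure. The full paths then correspond to the accepted readings.

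Each layer has at most $2d(2B^K+1)^{2^K}$ nodes. For a node $v\in H_i$ with digit $r$ and state $S$, set

$$a(v)=\sigma\,3^{k(i)-m}h_{k(i)}r,\qquad\pi(v)=-a(v)+\sigma^2\Lambda_i(S).$$

For fixed $K$, these numbers have bit length polynomial in $b+m$. The construction therefore takes time $2^{O_K(b+m)}$. Property (ii) follows from (13) and from $z\le1$ for the reading whose digits all equal $d-1$.

By (9), the score of the path corresponding to $\rho$ is within $g/100$ of

$$1-\sigma^2\big(C(\rho)-f(z(\rho))\big).$$

If $F$ is satisfiable, some accepted reading is consistent. If it is not, every accepted reading is inconsistent. Proposition 4 gives (iii). □

## APPENDIX B: PROOF OF PROPOSITION 4

Let $\rho$ have order $k\le m$. Let $p$ be reduced with $\|p\|\le12Bh_{k+1}$, and suppose that all states on the walk of $\rho$ from $S$ are bounded. Define the *excess*

$$\mathcal E=C_k[p](S,\rho)-\langle S,f+p\rangle(z(\rho)).$$

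We prove by induction on $k$ that $\mathcal E=0$ if $\rho$ is consistent, and that $\mathcal E\ge h_{k-1}^2/100$ otherwise. The proposition is the case $k=m$, $p=0$.

For $k=0$, the claim follows from $f(0)=0$. Let $k\ge1$. The induction hypothesis applies to the three terms of (12); call their excesses $\mathcal E_1,\mathcal E_2,\mathcal E_3$.

**Decomposition of the excess.** Write $z_i=z(\rho_i)$, $\bar z=(z_1+z_2+z_3)/3$ and $z=\bar z+rh_k$. Then $\mathcal E=\frac13(\mathcal E_1+\mathcal E_2+\mathcal E_3)+R$, where

$$R=\tfrac13\sum_if(z_i)+\langle S,p\rangle(z_1)-\langle S',q\rangle(z_2)+\langle X_rS',q\rangle(z_3)-\langle S,f+p\rangle(z).$$

Apply (10) at the state $S'$ and the point $\bar z$. With the notation $[u]_x^y=u(y)-u(x)$, this gives

$$R=\Big(\tfrac13\sum_if(z_i)-f(\bar z)\Big)+\big[\langle S,p\rangle\big]_{\bar z}^{z_1}-\big[\langle S',q\rangle\big]_{\bar z}^{z_2}+\big[\langle X_rS',q\rangle\big]_{\bar z}^{z_3}+\big[\langle S'-S,p\rangle\big]_{\bar z}^{z}.\tag{14}$$

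**Estimate of the remainder.** Put $h=h_{k-1}$ and $\xi=\max_i|z_i-\bar z|$. Since $f''\ge1/2$, the first term of (14) is at least $\xi^2/12$.

Both $\|p\|$ and $\|q\|$ are at most $4Bh_k=0.004h$. Each of the next three terms is therefore at most $0.004h\xi$ in absolute value. Since $z-\bar z\le dh_k\le0.001h$, the last term is at most $8\cdot10^{-6}h^2$ in absolute value. Thus

$$R\ge\xi^2/12-0.012\,h\xi-8\cdot10^{-6}h^2.\tag{15}$$

**CASE I:** $\rho$ is consistent. Then all $\mathcal E_i$ vanish, $z_1=z_2=z_3$, and $S'=S$. Every term of (14) is zero, so $\mathcal E=0$.

**CASE II:** The three $\rho_i$ are consistent but not all equal. Then all $\mathcal E_i$ vanish. Two of the $z_i$ differ by at least $h$, so $\xi\ge h/2$. The right side of (15) increases in $\xi$ on this range, and hence

$$\mathcal E=R\ge\big(\tfrac1{48}-0.006-8\cdot10^{-6}\big)h^2>h^2/100.$$

**CASE III:** Some $\rho_i$ is inconsistent. Its excess is at least $h_{k-2}^2/100=N^2h^2/100$, and the other two excesses are nonnegative. Minimizing (15) over $\xi$ gives $R\ge-h^2/1000$. Therefore

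$$\mathcal E\ge\Big(\frac{N^2}{300}-\frac1{1000}\Big)h^2>h^2/100.$$

This completes the induction. □
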